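# Feasible Limits of an SLP-EQP Method for MPECs Are Generically Local Minimizers under a Branchwise Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Leyffer and Munson gave a method for mathematical programs with equilibrium constraints that reaches or accumulates at a B-stationary point unless its restoration phase fails. We strengthen B-stationarity to local optimality for almost every linear perturbation of the objective. Our method is deterministic and uses linear programs, equality-constrained quadratic programs, and eigenvectors. We assume $C^2$ data, bounded iterates, and a branchwise error bound at feasible accumulation points; this bound is implied by MPEC-MFCQ. Then either all accumulation points are infeasible stationary points of the constraint violation, or all are B-stationary. In the second case, for almost every linear term added to the objective, the whole sequence converges to a strict local minimizer of the perturbed problem. The rate is superlinear, and it is quadratic if the Hessians are locally Lipschitz. The constraints are not perturbed, and we assume no linear independence, constant rank, strict complementarity, second-order sufficiency, or semialgebraicity.

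**Keywords:** Mathematical Programs with Equilibrium Constraints, B-Stationarity, Local Minimizers, Generic Properties, Sequential Linear Programming.

**AMS-MSC:** 90C33, 90C55, 90C31

## 1 Introduction

We study the mathematical program with equilibrium constraints (MPEC)

$$
\underset{z=(x,y)\in\mathbb R^n}{\text{minimize}}\ \ f(z)\quad\text{subject to}\quad c(z)\ge 0,\quad 0\le y\perp F(z)\ge 0, \tag{1.1}
$$

where $c$ has $m$ components and $y$ and $F$ have $q$ components. Collect the constraint functions in $v(z):=(c(z),y,F(z))\in\mathbb R^s$, where $s=m+2q$. Let $J$ be the Jacobian of $v$, let $g:=\nabla f$, and let $A(z):=\{l: v_l(z)=0\}$.

A *branch* is an index set $E$ formed by choosing, for each $i$, either the index of $y_i$ or that of $F_i$. The feasible set is the union of the sets $\Omega_E:=\{z: v(z)\ge0,\ v_E(z)=0\}$.

**Definition 1.1.** *A feasible point $z^*$ is* B-stationary *if, for every branch $E$ with $z^*\in\Omega_E$, we have $g(z^*)^Td\ge0$ whenever $J_E(z^*)d=0$ and $J_{A(z^*)}(z^*)d\ge0$.*

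This is the piecewise form in Proposition 4.1 of Leyffer and Munson (2007). Their Theorem 4.1 states that their filter method stops at a B-stationary point, has a B-stationary accumulation point, or fails in the restoration phase. It assumes bounded iterates, $C^2$ data, and the Mangasarian-Fromovitz constraint qualification on each branch at limit points (MPEC-MFCQ). It also requires every subproblem to explore all nearly active branches.

Later global results also conclude B-stationarity. Kirches et al. (2022) treat bound constraints. Nurkanović and Leyffer (2025) solve finitely many branch problems under an MPEC-MFCQ. Birgin and Martínez (2026) use augmented Lagrangians under the MPEC linear independence constraint qualification (MPEC-LICQ). Hu et al. (2026) sample branches of problems with affine constraints; they obtain local minimizers for linear objectives and B-stationary points for quadratic ones. Fast convergence has been proved locally, with a second-order sufficient condition among the hypotheses (Fletcher et al., 2006; Izmailov and Solodov, 2008; Nurkanović, 2026).

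Our contribution is a global theorem in which local optimality and fast convergence are conclusions. For $a\in\mathbb R^n$, call

$$f_a(z):=f(z)+a^Tz$$

the *tilted* objective. We keep the boundedness and smoothness assumptions of Leyffer and Munson and require only an error bound in place of MPEC-MFCQ. Unless the run ends in local infeasibility, we prove the following.

1. For every $a$, every accumulation point is B-stationary.
2. For almost every $a$ and every starting point, the whole sequence converges superlinearly to a strict local minimizer of the tilted problem. The rate is quadratic if the Hessians are locally Lipschitz.
3. For every $a$, a variant of the method yields second-order necessary conditions at accumulation points that satisfy a constant rank condition. If $f$ is quadratic and $c,F$ are affine, all its accumulation points are local minimizers.

The first statement follows from established techniques, and the second is the main result. To our knowledge, the second is new even for nonlinear programs ($q=0$) with $C^2$ data under MFCQ. Our algorithm uses a merit function instead of a filter, a substitution that Leyffer and Munson mention as a possibility.

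The use of Sard's theorem to obtain second-order conditions goes back to Spingarn and Rockafellar (1979). Their argument perturbs the constraints, as do the MPEC results of Scholtes and Stöhr (2001) and Jongen et al. (2009), and it thereby restores linear independence. Spingarn (1982) allows fixed constraints with a regular structure. For tilts alone, Drusvyatskiy and Lewis (2011) prove generic strict complementarity for lower-$C^2$ functions, and Drusvyatskiy et al. (2016) obtain active manifolds and quadratic growth for semialgebraic problems.

The closest algorithmic result is that of Davis and Drusvyatskiy (2022). For almost every tilt of a semialgebraic weakly convex function, randomly started proximal methods converge only to local minimizers. Our merit function need be neither semialgebraic nor weakly convex. In their place we use a property of arbitrary $C^2$ constraints: for almost every tilt, the redundant active constraints at a stationary point vanish to second order on the manifold defined by any basis of the active constraints.

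Section 2 gives two examples. Section 3 states the algorithm, and Section 4 proves the main theorem. Section 5 treats exceptional objectives and discusses cost.

**Notation.** Subscripts $l$, $B$, $E$, $I$ select components or rows, and $z^{(k)}$ is the $k$th iterate. The norm is Euclidean unless marked, and $M^+$ is the pseudoinverse of $M$. The Lagrangian is $L_\lambda:=f-\lambda^Tv$, and $e_l$ is the $l$th unit vector.

## 2 Motivation

### 2.1 B-Stationary Points That Are Not Minimizers

A tilt does not by itself turn B-stationary points into minimizers. Consider

$$
\text{minimize}\ -x_1^2+x_2+y\quad\text{subject to}\quad -1\le x_1\le1,\quad 0\le y\perp x_2\ge0 .
$$

For every tilt with $\|a\|_\infty<1$, the point $(a_1/2,0,0)$ is B-stationary and satisfies MPEC-LICQ. It is not a local minimizer, because the objective is strictly concave in $x_1$. A method that stops at B-stationary points stops here if started here. We therefore need steps that use curvature.

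### 2.2 Degeneracy That Survives a Tilt

Nor does a tilt restore the usual regularity conditions. Let $K\subset(0,1/3)$ be a compact nowhere dense set of positive measure, and let $\varphi\ge0$ be a $C^\infty$ function whose zero set is $K$. We extend an example of Scheel and Scholtes (2000) by two variables:

$$
\begin{aligned}
\text{minimize}\quad & x_1+y-x_2+\tfrac12x_3^2+x_4\\
\text{subject to}\quad & 4x_1\ge x_2,\quad 4y\ge x_2,\quad x_4\ge0,\quad x_4\ge\varphi(x_3),\quad 0\le y\perp x_1\ge0 .
\end{aligned}
$$

MPEC-MFCQ holds at every feasible point, and every feasible point has $x_2\le0$. Consider the tilts with $\|a\|_\infty<1/3$ and $-a_3\in K$, which form a set of positive measure. For each of them, the unique minimizer is $(x,y)=(0,0,-a_3,0,0)$.

Six constraints are active there, and their gradients have rank four. The rank is five at arbitrarily close points, namely those with $\varphi'(x_3)\ne0$. The minimizer is not strongly stationary either: the direction $(1,4,0,0,1)$ satisfies all linearized inequalities and has slope $-2+a_1+4a_2+a_5<0$.

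Thus linear independence, constant rank, and strong stationarity all fail at the solution for a set of tilts of positive measure.

## 3 Algorithm Statement

### 3.1 Outline of the SLP-EQP Algorithm

Each iteration builds a finite list of trial points and moves to the best acceptable one. Linear programs (LPs) on branches supply first-order steps. An equality-constrained quadratic program (EQP) on a working set supplies a Newton step, or a direction of negative curvature is used instead.

The components are classical. We borrow the SLP-EQP structure from Fletcher and Sainz de la Maza (1989) and Byrd et al. (2004), the second-order correction from Fletcher (1982), and curvature steps from Moré and Sorensen (1979). The weight update is a steering rule in the sense of Byrd et al. (2008). The use of nearly active pieces follows Leyffer and Munson (2007) and Pang et al. (2017). Numerical rank identification for degenerate constraints appears in Izmailov and Solodov (2004).

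### 3.2 Definitions and Notation

For a branch $E$ and $w\in\mathbb R^s$, let

$$
H_E(w):=\max\Big\{0,\ \max_l(-w_l),\ \max_{l\in E}w_l\Big\},\qquad h_E(z):=H_E(v(z)).
$$

The function $H_E$ is convex and Lipschitz, and $h_E$ vanishes exactly on $\Omega_E$. The constraint violation and the merit function with weight $\omega\ge0$ are

$$
h(z):=\min_E h_E(z)=\max\big\{\|\min(c(z),0)\|_\infty,\ \|\min(y,F(z))\|_\infty\big\},\qquad \psi_\omega:=\omega f+h .
$$

Choosing the smaller member of each complementarity pair gives a branch that attains the minimum.

**First-order steps.** The subproblem on branch $E$ is the linear program

$$
\mathrm{LP}(z,\omega,E):\qquad \underset{\|d\|_\infty\le1}{\text{minimize}}\ \ \omega g(z)^Td+H_E\big(v(z)+J(z)d\big).
$$

Let $\theta_E(z,\omega)\ge0$ be $h_E(z)$ minus its optimal value. This quantity is continuous in $(z,\omega)$.

Iteration $k$ uses a set $\mathcal S_k$ of branches, containing a branch $E_k$ with $h_{E_k}(z^{(k)})=h(z^{(k)})$. These sets obey the following rule.

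**Branch rule.** *There are $T\ge1$ and $\delta>0$ such that, for every $k$, each branch $E$ with $h_E\le h+\delta$ at all of $z^{(k)},\dots,z^{(k+T-1)}$ belongs to $\mathcal S_k\cup\dots\cup\mathcal S_{k+T-1}$.*

Exploring all nearly active branches, as Leyffer and Munson do, corresponds to $T=1$. One can also let $\mathcal S_k$ consist of $E_k$ and the $k$th entry of a periodic list of all branches. Then each iteration solves at most two LPs.

**Working sets.** Given $z$ and $\rho\ge0$, start with $B=\emptyset$ and scan $l=1,\dots,s$. Add $l$ to $B$ if $|v_l(z)|\le\rho$ and the distance from $\nabla v_l(z)$ to the span of $\{\nabla v_i(z):i\in B\}$ exceeds $\rho$. Call the result $B(z,\rho)$.

**Second-order steps.** Suppose $J_B(z)$ has full row rank. Let $\lambda$ minimize $\|g(z)-J(z)^T\lambda\|$ among vectors supported on $B$, and put

$$
W_B(z):=\nabla^2L_\lambda(z),\qquad P_B(w):=w-J_B(w)^+v_B(w).
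$$

Given a finite set $R$ of step lengths, the trial points of $B$ are defined as follows.

- If $W_B(z)$ is positive definite on $\ker J_B(z)$, which includes the case of a trivial kernel, the trial point is $P_B(z+d)$, where $d$ solves

$$
\mathrm{EQP}(z,B):\qquad \text{minimize}\ \ g(z)^Td+\tfrac12d^TW_B(z)d\quad\text{subject to}\quad v_B(z)+J_B(z)d=0 .
$$

- Otherwise, let $u$ minimize $u^TW_B(z)u$ over unit vectors in $\ker J_B(z)$. The trial points are $P_B(z\pm\rho u)$ for $\rho\in R$.

### 3.3 An SLP-EQP Algorithm for MPECs

Choose $z^{(0)}$, a constant $\eta>0$, and nonnegative integers $j_k\to\infty$. Set $\omega_0=1$ and $R_k:=\{2^{-j}:0\le j\le j_k\}$. For $k=0,1,\dots$, perform the following steps.

1. For each $E\in\mathcal S_k$, compute a solution $d^E$ of $\mathrm{LP}(z^{(k)},\omega_k,E)$. List $z^{(k)}$ and the points $z^{(k)}+\rho d^E$, $\rho\in R_k$, as trial points.
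2. For each distinct working set among $B(z^{(k)},\rho)$, $\rho\in R_k$, add its trial points with $R=R_k$.
3. Call a trial point $t$ *acceptable* if
$$\psi_{\omega_k}(t)\le\psi_{\omega_k}(z^{(k)})-\eta\|t-z^{(k)}\|^3 .$$
Let $z^{(k+1)}$ be an acceptable trial point with the least value of $\psi_{\omega_k}$.
4. If $\theta_{E_k}(z^{(k)},\omega_k)<\omega_kh(z^{(k)})$, set $\omega_{k+1}=\omega_k/2$. Otherwise set $\omega_{k+1}=\omega_k$.

Every LP has a solution and $z^{(k)}$ is always acceptable, so no restoration phase is needed. The proofs below remain valid if finitely many further trial points are added at each iteration.

## 4 SLP-EQP Convergence Proof

### 4.1 Preliminaries

Throughout, $f$ and $v$ are $C^2$. For $B\subseteq\{1,\dots,s\}$, let

$$
M_B:=\{z: v_B(z)=0,\ J_B(z)\text{ has full row rank}\},\qquad M_\emptyset:=\mathbb R^n .
$$

If nonempty, $M_B$ is a $C^2$ manifold of dimension $n-|B|$. For $w$ near a point of $M_B$, the inverse function theorem and Taylor's theorem give

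$$
\operatorname{dist}(w,M_B)=O(\|v_B(w)\|),\quad \|P_B(w)-w\|=O(\|v_B(w)\|),\quad \|v_B(P_B(w))\|=O(\|v_B(w)\|^2). \tag{4.1}
$$

We call an index $l\in A(z^*)$ *flat on $M_B$ at $z^*$* if $v_l(z)=o(\|z-z^*\|^2)$ as $z\to z^*$ within $M_B$. Indices in $B$ are trivially flat.

**Lemma 4.1.** *Let $z^*\in M_B$, and let all indices in $I\supseteq B$ be flat on $M_B$ at $z^*$.*

(a) *As $w\to z^*$, we have $\|v_I(w)\|\le O(\|v_B(w)\|)+o(\|w-z^*\|^2)$.*

(b) *If $J_B(z^*)u=0$, then $J_I(z^*)u=0$. Moreover, $u^T\nabla^2L_\lambda(z^*)u$ takes the same value for all $\lambda$ supported on $I$ with $\nabla L_\lambda(z^*)=0$.*

**Proof.** For (a), let $\bar w$ be a nearest point of $M_B$ to $w$. Then $\|\bar w-z^*\|\le2\|w-z^*\|$, so $v_I(\bar w)=o(\|w-z^*\|^2)$. By (4.1), $v_I(w)-v_I(\bar w)=O(\|v_B(w)\|)$.

For (b), take a curve $z(\tau)=z^*+\tau u+O(\tau^2)$ in $M_B$. Flatness gives $v_I(z(\tau))=o(\tau^2)$, and hence $J_I(z^*)u=0$. It also gives

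$$
f(z(\tau))-f(z^*)=L_\lambda(z(\tau))-L_\lambda(z^*)+o(\tau^2)=\tfrac12\tau^2u^T\nabla^2L_\lambda(z^*)u+o(\tau^2).
$$

The left-hand side does not depend on $\lambda$. □

**Definition 4.1.** *A point $z^*$ is* nondegenerate *for $f$ if the following hold whenever $z^*\in M_B$ and $\lambda$ is supported on $B$ with $\nabla L_\lambda(z^*)=0$:*

- **(N1)** *every index in $A(z^*)$ is flat on $M_B$ at $z^*$;*
- **(N2)** *the quadratic form of $\nabla^2L_\lambda(z^*)$ is nonsingular on $\ker J_B(z^*)$;*
- **(N3)** *$\|\lambda\|_1$ is not an integer power of $2$.*

Condition (N1) replaces constant rank. Condition (N3) ensures that the final weight does not lie exactly on the threshold of exactness. The next result requires no constraint qualification.

**Proposition 4.1.** *There is a Lebesgue null set $\mathcal N\subset\mathbb R^n$ such that, for $a\notin\mathcal N$, every point of $\mathbb R^n$ is nondegenerate for $f_a$.*

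**Proof.** There are finitely many sets $B$, and each $M_B$ is covered by countably many $C^2$ parametrizations $\phi:U\to M_B$ with $U\subseteq\mathbb R^{n-|B|}$ open. It suffices to treat one of them. Identify vectors supported on $B$ with elements of $\mathbb R^B$, and define

$$
\Phi(\xi,\lambda):=J_B(\phi(\xi))^T\lambda-\nabla f(\phi(\xi)),\qquad(\xi,\lambda)\in U\times\mathbb R^B .
$$

The Lagrangian of $f_a$ with multiplier $\lambda$ is stationary at $\phi(\xi)$ if and only if $a=\Phi(\xi,\lambda)$. The map $\Phi$ is $C^1$ from an open subset of $\mathbb R^n$ to $\mathbb R^n$. It therefore maps null sets to null sets, and its critical values form a null set (Sard, 1942).

*Condition (N1).* If $|B|=n$, then $M_B$ is discrete and there is nothing to prove. Otherwise, fix $l$ and let $p:=v_l\circ\phi$, a $C^2$ function. If $p$, $\nabla p$, and $\nabla^2p$ vanish at $\xi$, then $l$ is flat at $\phi(\xi)$ by Taylor's theorem. Every other zero of $p$ lies in one of the sets

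$$
\{p=0,\ \nabla p\ne0\},\qquad \{\partial_ip=0,\ \nabla\partial_ip\ne0\},\quad i=1,\dots,n-|B| .
$$

Each of these is a $C^1$ hypersurface in $U$ or is empty. Hence the pairs $(\xi,\lambda)$ at which (N1) fails form a null set, and so does their image under $\Phi$.

*Condition (N2).* Write $W=\nabla^2L_\lambda(\phi(\xi))$, which does not depend on $a$. Then

$$
D\Phi(\xi,\lambda)(\dot\xi,\dot\lambda)=J_B^T\dot\lambda-W\,D\phi(\xi)\dot\xi .
$$

If (N2) fails, there is $u\ne0$ in $\ker J_B=\operatorname{range}D\phi(\xi)$ with $Wu\in\operatorname{range}J_B^T$. Then $D\Phi$ is singular, so $a$ is a critical value.

*Condition (N3).* The pairs $(\xi,\lambda)$ that violate it form a null set, and so does their image. □

### 4.2 Assumptions

**Assumption 4.1.** *The sequence $\{z^{(k)}\}$ is bounded.*

**Assumption 4.2.** *The functions $f$, $c$, and $F$ are $C^2$ on $\mathbb R^n$.*

**Assumption 4.3.** *If $z^*$ is a feasible accumulation point and $z^*\in\Omega_E$, there is $\mu>0$ such that $\operatorname{dist}(z,\Omega_E)\le\mu h_E(z)$ for all $z$ near $z^*$.*

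MFCQ for the system defining $\Omega_E$ implies this error bound (Robinson, 1976). Assumption 4.3 therefore follows from the MPEC-MFCQ of Leyffer and Munson. It also holds whenever $c$ and $F$ are affine (Hoffman, 1952).

### 4.3 Main Convergence Result

**Theorem 4.1.** *Let Assumption 4.2 hold, and let $\mathcal N$ be the null set of Proposition 4.1, which depends only on $f$, $c$, and $F$. Let $a\in\mathbb R^n$, apply the algorithm to (1.1) with objective $f_a$ from any starting point, and let Assumptions 4.1 and 4.3 hold. Then exactly one of the following outcomes occurs.*

**O1** *The weight $\omega_k$ is eventually constant, and every accumulation point is feasible and B-stationary. If $a\notin\mathcal N$, then in addition:*

- *(i) the whole sequence converges to a point $z^*$;*
- *(ii) there is $\alpha>0$ such that $f_a(z)\ge f_a(z^*)+\alpha\|z-z^*\|^2$ for all feasible $z$ near $z^*$;*
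- *(iii) $\|z^{(k+1)}-z^*\|=o(\|z^{(k)}-z^*\|)$, and $\|z^{(k+1)}-z^*\|=O(\|z^{(k)}-z^*\|^2)$ if the second derivatives of $f$, $c$, and $F$ are locally Lipschitz.*

**O2** *The weight $\omega_k$ tends to zero, $h(z^{(k)})$ tends to a positive limit, and every accumulation point $z^*$ satisfies $h'(z^*;d)\ge0$ for all $d$.*

The case $a=0$ is the original problem, and **O2** takes the place of restoration failure. The exceptional set cannot be dispensed with. For example, the only B-stationary point of $x_1^4+x_2+y$ subject to $0\le y\perp x_2\ge0$ is the origin, where (ii) fails.

**Outline of Convergence Proof.** Lemma 4.2 shows that limits of trial points cannot improve substantially on an accumulation point. Applied to the LP steps, it yields the two outcomes (Lemmas 4.3 and 4.4). Near an accumulation point, the algorithm finds a basis of the active gradients (Lemma 4.5), and the curvature steps exclude negative curvature on its null space (Lemma 4.6). At a nondegenerate point, this one subspace controls all branches and gives quadratic growth of the merit function (Lemma 4.7). The EQP step then converges rapidly (Lemma 4.8).

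### 4.4 Proof of the Main Result

We write $f$ for $f_a$, let Assumptions 4.1–4.3 hold, and put $\omega:=\lim\omega_k$ and $\psi:=\psi_\omega$.

**Lemma 4.2.** *We have $\|z^{(k+1)}-z^{(k)}\|\to0$. If $\omega=0$, then $h(z^{(k)})$ converges. If, along a subsequence, $z^{(k)}\to z^*$ and trial points $t^{(k)}$ of iteration $k$ converge to $t$, then*

$$
\psi(t)\ge\psi(z^*)-\eta\|t-z^*\|^3. \tag{4.2}
$$

**Proof.** Let $\underline f:=\inf_kf(z^{(k)})$ and $\Psi_k:=\omega_k(f(z^{(k)})-\underline f)+h(z^{(k)})\ge0$. Since $\omega_{k+1}\le\omega_k$,

$$
\Psi_k-\Psi_{k+1}\ \ge\ \psi_{\omega_k}(z^{(k)})-\psi_{\omega_k}(z^{(k+1)})\ \ge\ \eta\|z^{(k+1)}-z^{(k)}\|^3 .
$$

Thus $\Psi_k$ converges, and all three expressions tend to zero. If $\omega=0$, then $h(z^{(k)})-\Psi_k\to0$.

If (4.2) failed, $t^{(k)}$ would be acceptable for all large $k$ in the subsequence, with a merit decrease bounded away from zero. By Step 3, the middle expression would not tend to zero. □

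**Lemma 4.3.** *If $z^*$ is an accumulation point and $h_E(z^*)=h(z^*)$, then $\theta_E(z^*,\omega)=0$.*

**Proof.** Let $z^{(k)}\to z^*$ along a subsequence. By Lemma 4.2, the next $T-1$ iterates also tend to $z^*$. By the branch rule, we may therefore shift the subsequence so that $E\in\mathcal S_k$ along it.

Passing to a further subsequence, the LP solutions $d^E$ converge to a solution $d$ of $\mathrm{LP}(z^*,\omega,E)$. Each fixed $\rho=2^{-j}$ belongs to $R_k$ for large $k$, so (4.2) applies to $t=z^*+\rho d$. Using $h\le h_E$, Taylor's theorem, and the convexity of $H_E$, we obtain

$$
-\eta\rho^3\|d\|^3\ \le\ \psi(z^*+\rho d)-\psi(z^*)\ \le\ -\rho\,\theta_E(z^*,\omega)+O(\rho^2).
$$

Divide by $\rho$ and let $\rho\to0$. □

For $z^*\in\Omega_E$, call $\lambda$ an *$E$-multiplier* if it is supported on $A(z^*)$, satisfies $\nabla L_\lambda(z^*)=0$, and has $\lambda_l\ge0$ for $l\notin E$.

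**Lemma 4.4.** *If $\omega=0$, then **O2** holds. If $\omega>0$, then every accumulation point $z^*$ is feasible and B-stationary. In this case, each branch with $z^*\in\Omega_E$ has an $E$-multiplier with $\|\lambda\|_1\le1/\omega$ whose support indexes linearly independent gradients.*

**Proof.** *Case 1: $\omega=0$.* Suppose that $h^{(k)}:=h(z^{(k)})\to0$. Among the iterations that halve the weight, choose a subsequence on which $E_k=E$ is constant and $z^{(k)}\to z^*$. Then $z^*\in\Omega_E$, and $h^{(k)}>0$ by Step 4.

By Assumption 4.3, there are steps $d$ with $z^{(k)}+d\in\Omega_E$ and $\|d\|\le\mu h^{(k)}$. For large $k$, they are feasible for the LP and satisfy $H_E(v+Jd)=O((h^{(k)})^2)$. Hence

$$
\theta_E(z^{(k)},\omega_k)\ge h^{(k)}-O(\omega_kh^{(k)})-O((h^{(k)})^2)>\omega_kh^{(k)}
$$

for large $k$, which contradicts Step 4. So $h^{(k)}$ has a positive limit.

At an accumulation point $z^*$, the derivative $h'(z^*;d)$ is the minimum of $h_E'(z^*;d)$ over the branches with $h_E(z^*)=h(z^*)$. By Lemma 4.3, $d=0$ minimizes the convex function $H_E(v(z^*)+J(z^*)d)$ for each such branch. All these derivatives are therefore nonnegative.

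*Case 2: $\omega>0$.* For large $k$, we have $\omega_k=\omega$ and $\theta_{E_k}(z^{(k)},\omega)\ge\omega h(z^{(k)})$. Take a subsequence converging to $z^*$ on which $E_k$ is constant. Lemma 4.3 gives $0\ge\omega h(z^*)$, so $z^*$ is feasible.

Now let $z^*\in\Omega_E$. By Lemma 4.3, $0\in\omega g(z^*)+J(z^*)^T\partial H_E(v(z^*))$. This subdifferential is the convex hull of $0$, the vectors $-e_l$ for $l\in A(z^*)$, and the vectors $e_l$ for $l\in E$. Hence there is an $E$-multiplier with $\|\lambda\|_1\le1/\omega$. For $d$ as in Definition 1.1, it gives $g^Td=\lambda^TJd\ge0$, so $z^*$ is B-stationary.

Choose such a multiplier with the smallest support. Suppose $J(z^*)^T\nu=0$ for some $\nu\ne0$ supported within that support. Changing the sign of $\nu$ if necessary, we have $\sum_l\operatorname{sign}(\lambda_l)\nu_l\le0$. Increase $\tau$ from zero until a nonzero component of $\lambda+\tau\nu$ first vanishes. The result is an $E$-multiplier with smaller support and no larger $\ell_1$ norm, a contradiction. □

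For the rest of this section, $\omega>0$, the point $z^*$ is an accumulation point, and $A:=A(z^*)$. Derivatives without an argument are evaluated at $z^*$.

**Lemma 4.5.** *Let $B^*:=B(z^*,0)$. The rows of $J_{B^*}$ form a basis of the row space of $J_A$. The set $B^*$ is a working set in Step 2 whenever $k$ is large and $z^{(k)}$ is close to $z^*$.*

**Proof.** The first claim follows from the construction. Choose $\rho=2^{-j}$ smaller than all nonzero values $|v_l(z^*)|$ and all nonzero distances met in the scan that defines $B^*$. The spans in that scan are generated by vectors that are independent at $z^*$, so the distances are continuous at $z^*$. By induction on $l$, the scan for $B(z,\rho)$ makes the same decisions when $z$ is near $z^*$. Finally, $\rho\in R_k$ for large $k$. □

We state the curvature lemma in a form that also serves Section 5.

**Lemma 4.6.** *Let $B\subseteq I\subseteq A$, where $I$ contains a branch, $z^*\in M_B$, and $g\in\operatorname{range}J_B^T$. Suppose that:*

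(a) *all indices in $I$ are flat on $M_B$ at $z^*$;*

(b) *$B$ is a working set along a subsequence converging to $z^*$;*

(c) *for every minimizer $u$ of $u^TW_B(z^*)u$ over unit vectors in $\ker J_B$, either $u$ or $-u$ satisfies $J_lu>0$ for all $l\in A\setminus I$.*

*Then $W_B(z^*)$ is positive semidefinite on $\ker J_B$.*

**Proof.** Suppose the minimum in (c) is $\kappa<0$. The matrix $W_B(z)$ and the subspace $\ker J_B(z)$ depend continuously on $z$ near $z^*$. Along the subsequence in (b), the algorithm therefore eventually computes curvature directions. A further subsequence of these converges to a minimizer $u$ at $z^*$.

Both signs are tried, so we may assume that $u$ has the sign required in (c). For every small $\rho=2^{-j}$, inequality (4.2) applies to $t:=P_B(z^*+\rho u)$.

Since $v_B(z^*+\rho u)=O(\rho^2)$, the estimates (4.1) give

$$
t=z^*+\rho u+O(\rho^2),\qquad v_B(t)=O(\rho^4).
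$$

Lemma 4.1(a) gives $v_I(t)=o(\rho^2)$. For small $\rho$, every component of $v(t)$ outside $I$ is positive: this follows from (c) for indices in $A\setminus I$, and from continuity for the others. Since $I$ contains a branch, $h(t)=o(\rho^2)$.

Let $\lambda$ be supported on $B$ with $\nabla L_\lambda(z^*)=0$. Then $W_B(z^*)=\nabla^2L_\lambda(z^*)$, and

$$
f(t)-f(z^*)=L_\lambda(t)-L_\lambda(z^*)+\lambda^Tv(t)=\tfrac12\kappa\rho^2+o(\rho^2).
$$

Thus $\psi(t)-\psi(z^*)=\tfrac12\omega\kappa\rho^2+o(\rho^2)$, which contradicts (4.2) for small $\rho$. □

**Lemma 4.7.** *If $z^*$ is nondegenerate, then $W_{B^*}(z^*)$ is positive definite on $V:=\ker J_A$. Moreover, there is $\beta>0$ such that*

$$
\psi(z)\ge\psi(z^*)+\beta\|z-z^*\|^2\quad\text{for all } z \text{ near } z^*. \tag{4.3}
$$

**Proof.** By Lemmas 4.4 and 4.5, there is $\lambda^*$ supported on $B^*$ with $\nabla L_{\lambda^*}(z^*)=0$, and $V=\ker J_{B^*}$. Apply Lemma 4.6 with $B=B^*$ and $I=A$. Its hypothesis (a) is (N1), (b) follows from Lemma 4.5, and (c) is vacuous. Together with (N2), this shows that $W_{B^*}(z^*)=\nabla^2L_{\lambda^*}(z^*)$ is positive definite on $V$.

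Near $z^*$, the function $h$ is the minimum of $h_E$ over the branches with $z^*\in\Omega_E$. It suffices to prove quadratic growth of $\omega f+h_E$ for each of these branches. Fix one, let $\lambda$ be its multiplier from Lemma 4.4, and let $B$ be the support of $\lambda$. Then $z^*\in M_B$. Since $1/\omega$ is a power of $2$, condition (N3) gives $\omega\|\lambda\|_1<1$.

Define

$$
X(z):=\omega\lambda^Tv(z)+h_E(z)=\omega\sum_{l\in B}\big(\lambda_lv_l(z)+|\lambda_l|h_E(z)\big)+(1-\omega\|\lambda\|_1)h_E(z).
$$

Every term on the right is nonnegative. Indeed, $v_l\ge-h_E$ for all $l$, and $\lambda_l<0$ implies $l\in E$ and hence $v_l\le h_E$. Each term is therefore at most $X(z)$. The last term gives $h_E(z)=O(X(z))$. Since $\lambda_l\ne0$ on $B$, the other terms then give

$$
\|v_B(z)\|=O(X(z)). \tag{4.4}
$$

Suppose quadratic growth fails. Then there are points $w_i\to z^*$, with $\tau_i:=\|w_i-z^*\|>0$ and $(w_i-z^*)/\tau_i\to u$, such that

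$$
o(\tau_i^2)\ \ge\ \omega f(w_i)+h_E(w_i)-\omega f(z^*)=\tfrac12\omega\tau_i^2\,u^T\nabla^2L_\lambda(z^*)u+o(\tau_i^2)+X(w_i).
$$

Since $X\ge0$, we obtain $u^T\nabla^2L_\lambda(z^*)u\le0$ and $X(w_i)=O(\tau_i^2)$. By (4.4), $J_Bu=0$.

By (N1), Lemma 4.1(b) applies to this $B$ with $I=A$. It shows that $u\in V$ and

$$
u^T\nabla^2L_\lambda(z^*)u=u^T\nabla^2L_{\lambda^*}(z^*)u>0,
$$

a contradiction. □

**Lemma 4.8.** *Let $z^*$ be nondegenerate. For $z$ near $z^*$, the problem $\mathrm{EQP}(z,B^*)$ has a unique solution $d$. The error $\varepsilon(z):=\|z+d-z^*\|$ is $o(\|z-z^*\|)$, and it is $O(\|z-z^*\|^2)$ if the second derivatives are locally Lipschitz. The trial point $t=P_{B^*}(z+d)$ satisfies*

$$
\|t-z^*\|=O(\varepsilon(z)),\qquad \psi(t)-\psi(z^*)=O(\varepsilon(z)^2). \tag{4.5}
$$

**Proof.** Write $B=B^*$ and $e=z-z^*$. By Lemma 4.7 and continuity, $W_B(z)$ is positive definite on $\ker J_B(z)$ for $z$ near $z^*$. So $d$ exists and is unique. If $\lambda^+\in\mathbb R^B$ is the EQP multiplier, the optimality conditions can be written as

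$$
\begin{pmatrix}W_B(z)&-J_B(z)^T\\ J_B(z)&0\end{pmatrix}
\begin{pmatrix}e+d\\ \lambda^+-\lambda^*_B\end{pmatrix}
=\begin{pmatrix}W_B(z)e-\nabla L_{\lambda^*}(z)\\ J_B(z)e-v_B(z)\end{pmatrix}.
$$

The matrix is nonsingular at $z^*$, so its inverse is bounded nearby. The least-squares multiplier is a $C^1$ function of $z$ near $z^*$ and equals $\lambda^*$ there. The right-hand side is therefore $o(\|e\|)$, and it is $O(\|e\|^2)$ in the Lipschitz case. This proves the estimates for $\varepsilon=\varepsilon(z)$.

Since $v_B(z+d)=O(\varepsilon)$, the estimates (4.1) give $\|t-z^*\|=O(\varepsilon)$ and $v_B(t)=O(\varepsilon^2)$. By (N1) and Lemma 4.1(a), $v_A(t)=O(\varepsilon^2)$. The other components of $v(t)$ are positive, so $h(t)=O(\varepsilon^2)$. Finally,

$$
f(t)-f(z^*)=L_{\lambda^*}(t)-L_{\lambda^*}(z^*)+\lambda^{*T}v(t)=O(\varepsilon^2).\qquad\square
$$

**Proof of Theorem 4.1.** Lemma 4.4 gives the two outcomes, apart from (i)–(iii). Let $\omega>0$ and $a\notin\mathcal N$, and let $z^*$ be an accumulation point. By Proposition 4.1, $z^*$ is nondegenerate. Restricting (4.3) to feasible points gives (ii).

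Suppose that $k$ is large and $z^{(k)}$ is close to $z^*$. By Lemmas 4.5 and 4.7, the point $t$ of Lemma 4.8, computed at $z=z^{(k)}$, is a trial point. By (4.3) and (4.5),

$$
\psi(z^{(k)})-\psi(t)\ \ge\ \tfrac12\beta\|z^{(k)}-z^*\|^2\ \ge\ \eta\|t-z^{(k)}\|^3 .
$$

So $t$ is acceptable, and $\psi(z^{(k+1)})\le\psi(t)$.

The steps tend to zero by Lemma 4.2, so $z^{(k+1)}$ lies in the neighborhood where (4.3) holds. Consequently,

$$
\beta\|z^{(k+1)}-z^*\|^2\ \le\ \psi(t)-\psi(z^*)=O\big(\varepsilon(z^{(k)})^2\big). \tag{4.6}
$$

Since $\varepsilon(z)=o(\|z-z^*\|)$, there are an index $k_0$ and a ball around $z^*$ with the following property: if $k\ge k_0$ and $z^{(k)}$ lies in the ball, then $\|z^{(k+1)}-z^*\|\le\frac12\|z^{(k)}-z^*\|$. Some such iterate exists, because $z^*$ is an accumulation point. Induction gives (i), and (4.6) with Lemma 4.8 gives (iii). □

## 5 Exceptional Objectives and Computational Considerations

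### 5.1 Extension to Every Objective under Constant Rank

For $a\in\mathcal N$, negative curvature may be confined to a face of a critical cone that is larger than $\ker J_A$. To find it, fix a periodic list of all subsets of $\{1,\dots,s\}$. The *extended algorithm* adds the $k$th entry $B$ of this list to the working sets of iteration $k$, provided $J_B(z^{(k)})$ has full row rank. Theorem 4.1 continues to hold.

The next proof uses the idea behind the eigenvector test for copositivity of Kaplan (2000). The condition it establishes is the usual second-order necessary condition under constant rank (Andreani et al., 2010), applied to each branch.

**Theorem 5.1.** *Apply the extended algorithm to any objective $f$, let Assumptions 4.1–4.3 hold, and suppose that **O1** occurs. Let $z^*$ be an accumulation point near which $J_I(z)$ has constant rank for every $I\subseteq A:=A(z^*)$. Then, for every branch with $z^*\in\Omega_E$ and every $E$-multiplier $\lambda$,*

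$$
u^T\nabla^2L_\lambda(z^*)u\ge0\quad\text{for all } u\in C_E:=\{u: J_Eu=0,\ J_Au\ge0,\ g^Tu=0\}. \tag{5.1}
$$

*In particular, if $f$ is quadratic and $c,F$ are affine, then every accumulation point in **O1** is a local minimizer of (1.1).*

**Proof.** Suppose the minimum $\kappa$ of the form in (5.1) over unit vectors in $C_E$ is negative. Among the minimizers, choose $u$ so that $I:=\{l\in A:J_lu=0\}$ is as large as possible. The set $I$ contains $E$. It also contains the support of $\lambda$, because $0=g^Tu=\sum_l\lambda_lJ_lu$ is a sum of nonnegative terms.

All vectors of $\ker J_I$ near $u$ therefore lie in $C_E$. So $u$ is a local minimizer, and hence a global minimizer, of the Rayleigh quotient on $\ker J_I$. Let $U$ be the corresponding eigenspace.

If $I\ne A$, then $\dim U=1$. Otherwise, follow a half circle in $U$ from $u$ to $-u$. The first point at which $J_l$ vanishes for some $l\in A\setminus I$ is a minimizer in $C_E$ with a larger index set, a contradiction.

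Let $B\subseteq I$ index a basis of the rows of $J_I$. Then $g\in\operatorname{range}J_B^T$. By constant rank, each $v_l$ with $l\in I$ has zero derivative along $M_B$ near $z^*$, and so vanishes there. By Lemma 4.1(b), the forms of $W_B(z^*)$ and $\nabla^2L_\lambda(z^*)$ agree on $\ker J_B=\ker J_I$.

Thus hypotheses (a) and (c) of Lemma 4.6 hold. Hypothesis (b) holds because the list is periodic and the steps tend to zero. The lemma gives $\kappa\ge0$, a contradiction.

For a quadratic program, a KKT point whose Hessian form is nonnegative on the critical cone is a local minimizer (Contesse, 1980). In the quadratic case, $z^*$ is therefore a local minimizer on every $\Omega_E$ that contains it. The other branches are closed and finite in number, so $z^*$ is a local minimizer of (1.1). □

### 5.2 Computational Considerations

With the periodic branch rule, an iteration of the basic algorithm solves at most two LPs and processes at most $j_k+1$ working sets. Each working set requires only matrix factorizations and a symmetric eigenvalue computation. The integers $j_k$ may grow arbitrarily slowly. The basic algorithm never tests copositivity: for $a\notin\mathcal N$, Lemma 4.7 reduces the second-order test on all branches to a single subspace.

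A tilt drawn from any distribution with a density avoids $\mathcal N$ with probability one. It can be arbitrarily small, and it leaves the feasible set unchanged. The point obtained in **O1** is then a local minimizer of the tilted problem, though not necessarily of the original one.

We prove no bound on the number of iterations before fast convergence begins. The periodic lists have exponential length, so the combinatorial difficulty of MPECs remains in the global phase.

## 6 Conclusions

Under smoothness, boundedness, and a branchwise error bound, an SLP-EQP method either accumulates only at locally infeasible stationary points of the violation or accumulates only at B-stationary points. In the second case, for almost every tilt, the whole sequence converges to a strict local minimizer, superlinearly for $C^2$ data and quadratically for Lipschitz Hessians.

The proof rests on the fact that a generic tilt makes redundant active constraints flat to second order, even where their rank is not constant. Two questions remain open here: whether a filter can replace the merit function, and how the length of the global phase depends on the size of a random tilt.
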